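# Convergence and Finite Length of Least-Squares Algorithms for Overdetermined Linear Systems in a Smooth Norm Which Need Not Be Strictly Convex

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose given a real $m\times n$ matrix $A$ of rank $r$, a vector $b\in\mathbb R^m$ outside the range of $A$, and a norm $\|\cdot\|$ on $\mathbb R^m$. Problem $(P)$ asks for an $x\in\mathbb R^n$ whose residual

$$\eta(x)=b-Ax \tag{1.1}$$

has the least possible norm. This least norm is denoted by $\rho$. The norm is *smooth* when its unit ball has just one supporting hyperplane at each boundary point, and *strictly convex* when its unit sphere contains no segment.

Sreedharan [12] gave two algorithms which reduce $(P)$ to a succession of least-squares problems with the fixed matrix $A$. Both draw a chord of the unit ball from the current point, advance a fraction $\lambda_k$ of the way along it, and return to the unit sphere. His main result [12, Theorems 4.4, 4.6, 4.7] is that the iterates converge to a solution if the norm is smooth and strictly convex and the $\lambda_k$ stay in a compact subset of $(0,1)$. The later work [11] concerns the same class of norms. Strict convexity makes the optimal residual unique, so that convergence follows once every cluster point is known to be optimal. This reasoning is lost for a smooth norm with flat faces, such as one whose unit ball is the sum of a cube and a small Euclidean ball.

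We prove that strict convexity is unnecessary, and we strengthen the conclusion. *For every smooth norm, if $0<\lambda_k\le\bar\lambda<1$, the residuals produced by either algorithm trace a path of finite length. If also $\sum\lambda_k=\infty$, their limit is an optimal residual.* The length is at most the Euclidean radius of the ball $\{z\mid\|z\|\le\|\eta_1\|\}$, where $\eta_1$ is the first residual, times a constant depending only on $r$ and $\bar\lambda$. The algorithms are not modified, and an error estimate comes as a by-product. The constant is explicit but very large, and we do not claim it is sharp.

Several lines of later work bear on the question.

- Behling, Corrêa Aquines, Ferreira Zanatta and Guigues [1] study the step to the midpoint of a chord of a level set, as a variant of their method of ellipcenters. They assume strong convexity.
- For convex functions with many minimizers, convergence of the whole sequence of gradient iterates was proved in [4, 9] for step rules with a sufficient decrease test of Armijo type.
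- Bounded *self-contracted* curves and sequences, those whose distance to any later point never increases, have finite length [10, 5, 13]; see [6] for a relaxation. Gradient descent is self-contracted when the gradient is $L$-Lipschitz and the step size is at most $1/L$ [8, 2].
- Bolte and Pauwels [3, Section 5.3] constructed a smooth convex function on the plane for which steepest descent with *exact* line search does not converge.

The positive results do not cover the chord step. It is not self-contracted and obeys no Armijo inequality with a universal constant (Example 4.5). What we use instead is that each step could be prolonged by a fixed fraction without leaving the level set. Section 2 shows that this alone forces finite length. In particular, on a differentiable convex function with bounded level sets, damping the exact line search by any fixed factor less than $1$ removes the failure found in [3] (Corollary 4.4).

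Three ideas in Section 2 have precedents. Measuring progress by the shrinking of the untraversed part of a curve goes back to Manselli and Pucci [10]. An induction on dimension which splits off an almost monotone coordinate occurs in Stepanov and Teplitskaya [13]. Inequality (2.4.5) is the quasi-Fejér inequality used in [4, 9].

Our notation is mostly that of [12]. The standard inner product is $(\,\mid\,)$ and the Euclidean norm is $|\cdot|$. We write $K=\ker A'$, so that $K^\perp=\operatorname{Im}(A)$, and $F$ is the orthogonal projection onto $K^\perp$. Put $s=b-Fb\ne0$. The residuals (1.1) fill out $s+K^\perp$. A smooth norm is differentiable at each $y\neq 0$. Its gradient $y^*$ is the dual vector of $y$, and

$$(y^*\mid y)=\|y\|,\qquad (y^*\mid z)\le\|z\|\quad\forall z\in\mathbb R^m. \tag{1.2}$$

The map $y\mapsto y^*$ is bounded, continuous on $\mathbb R^m\setminus\{0\}$ [12, Lemma 2.1], and unchanged by positive scaling of $y$. Hence the nondecreasing function

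$$\omega(\delta)=\sup\{|y^*-z^*|\ \mid\ \|y\|=1,\ z\ne0,\ |y-z|\le\delta\} \tag{1.3}$$

tends to $0$ with $\delta$.

## 2.

This section is purely Euclidean. Fix $\kappa$ with $0<\kappa\le1$.

**2.1. DEFINITION.** Let $(w_k)$ be a finite or infinite sequence in $\mathbb R^m$ with nonzero steps $u_k=w_{k+1}-w_k$. Put

$$I_k=\{w_k+\tau u_k\mid 0\le\tau\le1+\kappa\},\qquad H_k=\{p\mid (p-w_k\mid u_k)\ge0\}.$$

We call $(w_k)$ a *$\kappa$-sequence* if

$$I_j\subset H_k\qquad\text{whenever } k\le j. \tag{2.1.1}$$

The *block* $U=[i,j]$ consists of the points $w_i,\dots,w_j$ and the steps $u_i,\dots,u_{j-1}$. Its length, the sum of the $|u_k|$, is $L(U)$, and the diameter of its set of points is $D(U)$. Given a subspace $V$, let $P$ and $Q$ be the orthogonal projections onto $V$ and $V^\perp$, and put

$$\nu(U)=\sum_{i\le k<j}|Qu_k|.$$

**2.2. THEOREM.** *Let*

$$c(d,\kappa)=(2/\kappa)^{((d+3)!)^2}. \tag{2.2.1}$$

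*For every subspace $V$ of dimension $d$ and every block $U$ of a $\kappa$-sequence,*

$$L(U)\le c(d,\kappa)\,\bigl(D(U)+\nu(U)\bigr). \tag{2.2.2}$$

*In particular, if the steps of a $\kappa$-sequence lie in a subspace of dimension $d$, its length is at most $c(d,\kappa)$ times its diameter.*

The prolongation by $\kappa$ is essential: a sequence running round the vertices of a square for ever satisfies (2.1.1) with $\kappa=0$.

The proof is by induction on $d$. For $d=0$ we have $L=\nu$. For the rest of the section we fix a $\kappa$-sequence and a subspace $V$ of dimension $d\ge1$, and we assume the theorem in dimension $d-1$. Set

$$C=c(d-1,\kappa),\quad \theta=\frac1{(d+1)^2},\quad q=\frac{\kappa\theta}{50C},\quad \varepsilon=q^{d+2},\quad M=(2d+1)\Bigl(\frac5\varepsilon\Bigr)^d. \tag{2.2.3}$$

Note that $q\le Cq\le1/200$.

The first lemma uses a distant point to lower the dimension.

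**2.3. LEMMA.** *Let $U=[i,j]$ and $\delta>0$, and suppose $|w_k-w_i|\le\delta$ for $i\le k\le j$. Suppose some point $p$ lies in $H_k$ for $i\le k<j$ and satisfies*

$$|P(p-w_i)|\ge\max\{4C\delta,\ |Q(p-w_i)|\}.$$

*Then $L(U)\le6C(\delta+\nu(U))$.*

*Proof.* Put $h=|P(p-w_i)|$ and $e=P(p-w_i)/h$. For each step of $U$,

$$0\le(p-w_k\mid u_k)\le h(e\mid u_k)+h|Qu_k|+\delta|u_k|.$$

So the negative part of $(e\mid u_k)$ is at most $|Qu_k|+|u_k|/(4C)$. Since $\sum(e\mid u_k)=(e\mid w_j-w_i)\le\delta$, we get

$$\sum_{i\le k<j}|(e\mid u_k)|\le\delta+2\nu(U)+\frac{L(U)}{2C}. \tag{2.3.1}$$

Apply the induction hypothesis to the subspace $V\cap e^\perp$. The component of $u_k$ orthogonal to it has length at most $|Qu_k|+|(e\mid u_k)|$, and $D(U)\le2\delta$. By (2.3.1),

$$L(U)\le C\bigl(3\delta+3\nu(U)\bigr)+\tfrac12L(U).$$

Q.E.D.

The next lemma treats a block on which the half-spaces $H_k$ cut off almost nothing. We show that if such a block were long, it would contain $d+1$ nearly orthogonal steps, all nearly parallel to $V$.

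**2.4. LEMMA.** *Let $U=[f,g]$, $f<g$, satisfy $D(U)\le1$ and $\nu(U)\le\varepsilon$. Put $S=\bigcap_{f\le k<g}H_k$. Assume that*

(i) *every point of $I_f\cup\dots\cup I_{g-1}$ is within $6\varepsilon$ of $S$;*

(ii) *for each $i\in\{f,\dots,g\}$ there is a $p\in S$ with $|P(p-w_i)|\ge\max\{\frac14,|Q(p-w_i)|\}$.*

*Then $L(U)\le2d+1$.*

*Proof.* Let $\sigma(z)$ be the Euclidean distance from $z$ to $S$. The function $\sigma$ is convex and $1$-Lipschitz. Put $\delta_i=q^{i+1}$ and $h_i=2\delta_i/\theta$. Then

$$h_{i+1}=qh_i=\frac{\kappa\delta_i}{25C},\qquad\text{and}\qquad \varepsilon\le q\delta_i\le\frac{\delta_i}{200}\quad(0\le i\le d). \tag{2.4.1}$$

Let $0\le i\le d$, and let $W$ be a subblock of $U$ whose points all lie within $\delta_i$ of its first point. Since $4C\delta_i\le\frac14$, hypothesis (ii) and Lemma 2.3 give

$$L(W)\le6C(\delta_i+\varepsilon)\le12C\delta_i\le1. \tag{2.4.2}$$

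Suppose that $L(U)>2d+1$. We construct indices $f=k_0<k_1<\dots<k_{d+1}\le g$ and unit vectors $e_1,\dots,e_{d+1}$ such that

$$|Qe_l|\le\theta/2,\qquad |(e_l\mid e_{l'})|\le(d+\tfrac12)\theta\quad(l\ne l'), \tag{2.4.3}$$

and such that, for $0\le i\le d$,

$$L([f,k_i])\le2i,\qquad \sigma(w_{k_i}\pm h_ie_l)\le i\theta h_i\quad(1\le l\le i). \tag{2.4.4}$$

For $i=0$ there is nothing to check. Suppose $k_0,\dots,k_i$ and $e_1,\dots,e_i$ have been found, where $i\le d$.

*Choice of a step.* Since $L([k_i,g])>1$, (2.4.2) shows that there is a first index $j$ with $k_i<j\le g$ and $|w_j-w_{k_i}|>\delta_i$. It also shows that $L([k_i,j-1])\le12C\delta_i\le1$. Let $u_k$ be a longest step of $[k_i,j]$, and let $\ell=|u_k|$.

By (i) and (2.4.1) there is a $p\in S$ with $|p-w_{k_i}|\le\delta_i/4$. For every step $u_a$ of $U$ we have $p\in H_a$, and therefore

$$|w_{a+1}-p|^2\le|w_a-p|^2+|u_a|^2. \tag{2.4.5}$$

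Summing over $k_i\le a<j$ gives

$$\tfrac12\delta_i^2=(\tfrac34\delta_i)^2-(\tfrac14\delta_i)^2\le\sum|u_a|^2\le\ell\,(12C\delta_i+\ell).$$

As $\frac{12}{25}+\frac1{625}<\frac12$, it follows that

$$\ell\ge\frac{\delta_i}{25C}. \tag{2.4.6}$$

Define $k_{i+1}=k+1$ and $e_{i+1}=u_k/\ell$.

*Verification of (2.4.3).* By (2.4.1) and (2.4.6), $|Qe_{i+1}|\le\varepsilon/\ell\le25Cq\le\theta/2$. Since $|w_k-w_{k_i}|\le\delta_i=\theta h_i/2$, (2.4.4) gives

$$\sigma(w_k\pm h_ie_l)\le(i+\tfrac12)\theta h_i\qquad(1\le l\le i). \tag{2.4.7}$$

Because $S\subset H_k$, we have $(z-w_k\mid e_{i+1})\ge-\sigma(z)$ for every $z$. Taking $z=w_k\pm h_ie_l$ yields $|(e_l\mid e_{i+1})|\le(i+\frac12)\theta$.

*Verification of (2.4.4) for $i+1$, when $i<d$.* No step of $U$ is longer than $1$, so $L([k_i,k_{i+1}])\le L([k_i,j])\le2$. Since $q\le\kappa/2$, the point $z=w_k+u_k/(1-q)$ lies in $I_k$. For $l\le i$,

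$$w_{k+1}\pm h_{i+1}e_l=q\,(w_k\pm h_ie_l)+(1-q)z.$$

By convexity of $\sigma$, (2.4.7) and (i),

$$\sigma(w_{k+1}\pm h_{i+1}e_l)\le(i+\tfrac12)\theta h_{i+1}+6\varepsilon\le(i+1)\theta h_{i+1},$$

where we used $6\varepsilon\le\delta_{i+1}=\theta h_{i+1}/2$. For $l=i+1$, note that $h_{i+1}\le\kappa\ell$ by (2.4.1) and (2.4.6). Both points $w_{k+1}\pm h_{i+1}e_{i+1}$ thus lie in $I_k$, where $\sigma\le6\varepsilon\le\theta h_{i+1}/2$. This completes the construction.

Now consider the Gram matrix of $Pe_1,\dots,Pe_{d+1}$. By (2.4.3) its diagonal entries are at least $1-\theta^2/4>d/(d+1)$. Its other entries have modulus at most

$$(d+\tfrac12)\theta+\theta^2/4\le\frac1{d+1}.$$

The matrix is strictly diagonally dominant, hence nonsingular. So $V$ contains $d+1$ independent vectors, a contradiction. Q.E.D.

We deduce that a block which is long for its diameter confines every later block.

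**2.5. LEMMA.** *Let $U=[f,g]$ and $U'=[f',g']$, with $g\le f'$. If $L(U)>MD(U)$ and $\nu(U)\le\varepsilon D(U)$, then*

$$D(U')\le\tfrac12D(U)+4\nu([f,g']). \tag{2.5.1}$$

*Proof.* Since $L(U)>0$, we may scale so that $D(U)=1$. Write $\nu_0=\nu([f,g'])$, and suppose (2.5.1) is false.

For each $i\in\{f,\dots,g\}$, some point $p$ of $U'$ then satisfies $|p-w_i|\ge\frac12D(U')>\frac14+2\nu_0$. Also $|Q(p-w_i)|\le\nu_0$, whence $|P(p-w_i)|\ge\frac14+\nu_0$. This $p$ is some $w_j$ with $j\ge g$, so $p\in I_{j-1}\subset H_k$ for all $k<g$. Thus hypothesis (ii) of Lemma 2.4 holds for every subblock of $U$.

If $z\in I_k$ and $f\le k<g$, then $z=w_{k+1}+\tau u_k$ with $|\tau|\le1$. Hence

$$|P(z-w_f)|\le2,\qquad|Q(z-w_f)|\le2\varepsilon. \tag{2.5.2}$$

Cover the ball in $V$ with center $Pw_f$ and radius $2$ by balls of radius $\varepsilon$. Taking a maximal $\varepsilon$-separated set as centers and comparing volumes, we need at most $(1+4/\varepsilon)^d\le(5/\varepsilon)^d$ of them. For $f\le k<g$, let $\Gamma_k$ be the collection of those balls which meet $P(I_k\cup\dots\cup I_{g-1})$. These collections are nonempty and decrease with $k$. So the steps of $U$ fall into at most $(5/\varepsilon)^d$ consecutive runs, on each of which $\Gamma_k$ is constant.

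Let $u_i,\dots,u_j$ be one run, and let $z\in I_k$ with $i\le k\le j$. The point $Pz$ lies in a ball belonging to $\Gamma_k=\Gamma_j$. That ball also contains $Pz'$ for some $z'\in I_j\cup\dots\cup I_{g-1}$. By (2.5.2), $|z-z'|\le2\varepsilon+4\varepsilon$. By (2.1.1), $z'\in H_i\cap\dots\cap H_j$. Thus the block $[i,j+1]$ satisfies hypothesis (i) of Lemma 2.4 as well, and its length is at most $2d+1$.

Adding over the runs gives $L(U)\le M$, contrary to assumption. Q.E.D.

**2.6.** *Proof of Theorem 2.2.* Write $L,D,\nu$ for $L(U),D(U),\nu(U)$. Cut $U$ into consecutive pieces, ending a piece $W$ at the first index at which $L(W)>MD(W)$. There may be an unfinished piece at the end, of length at most $MD$. Considering the last step of a finished piece separately, we see that it satisfies

$$MD(W)<L(W)\le(M+1)D(W).$$

The finished pieces with $\nu(W)>\varepsilon D(W)$ have diameters adding up to at most $\nu/\varepsilon$. Let $Z_1,\dots,Z_T$ be the other finished pieces, in order. By Lemma 2.5,

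$$D(Z_{t+1})\le\tfrac12D(Z_t)+4\nu_t,$$

where $\nu_t$ is the value of $\nu(\cdot)$ on the block reaching from the start of $Z_t$ to the end of $Z_{t+1}$. A step belongs to at most two such blocks, so $\sum\nu_t\le2\nu$. Summation gives $\sum D(Z_t)\le2D+16\nu$. Therefore

$$L\le MD+(M+1)\Bigl(2D+16\nu+\frac\nu\varepsilon\Bigr)\le\frac{4M}\varepsilon(D+\nu).$$

It remains to estimate the constant. Since $4(2d+1)5^d\le200^{d+1}\le q^{-(d+1)}$, we have $4M/\varepsilon\le q^{-(d+1)(d+3)}$. Put $G=((d+2)!)^2$, so that $C=(2/\kappa)^G$. Since $50(d+1)^2\le2^{2d+6}$, we have $1/q\le(2/\kappa)^{G+2d+6}$. Finally, $(d+1)(d+3)\le G$ gives

$$(d+1)(d+3)(G+2d+6)\le(d+3)^2G=((d+3)!)^2.$$

Thus $4M/\varepsilon\le c(d,\kappa)$. Q.E.D.

## 3.

We now describe the algorithms of [12], in the general form of Theorems 4.6 and 4.7 of that paper. The norm is assumed to be smooth.

Call $y$ *admissible* if $\|y\|=1$ and $y=Fy+ts$ with $t>0$. Then $y/t$ is a residual of norm $1/t$, and every residual arises in this way. So $y/t$ is an optimal residual exactly when $y$ solves the companion problem of [12],

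$$(P^*)\qquad\text{maximize }(s\mid y)\quad\text{subject to}\quad\|y\|=1,\ \ y\in K^\perp\oplus\mathbb Rs.$$

**3.1. ALGORITHM.** *Step* 1. Take any admissible $y_1$, for instance $s/\|s\|$, and set $k=1$.

*Step* 2. Compute $v_k=Fy_k^*$ by least squares. Stop if $v_k=0$.

*Step* 3. Find $\alpha_k>0$ with $\|y_k-\alpha_kv_k\|=1$. Select $\lambda_k\in(0,1)$, and put $z_k=y_k-\lambda_k\alpha_kv_k$.

*Step* 4. Find $\beta_k>0$ with $\|z_k+\beta_ks\|=1$, and put $y_{k+1}=z_k+\beta_ks$. Increase $k$ by one and return to Step 2.

**3.2. ALGORITHM.** Proceed as in Algorithm 3.1, but in Step 4 put $y_{k+1}=z_k/\|z_k\|$.

The basic versions in [12] take $\lambda_k=\frac12$. For either algorithm we write

$$y_k=Fy_k+t_ks,\qquad\eta_k=y_k/t_k,\qquad\gamma_k=\alpha_k|v_k|.$$

Thus $\eta_k$ is the $k$th residual, $\|\eta_k\|=1/t_k$, and $\gamma_k$ is the Euclidean length of the $k$th chord. The approximate solution $x_k$ is the solution of $Ax=b-\eta_k$ of least Euclidean norm. We also put

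$$R=\max\{|z|\ \mid\ \|z\|\le\|\eta_1\|\}.$$

## 4.

We first check that the algorithms are well defined without strict convexity.

**4.1. LEMMA.** *Let the norm be smooth, and let $y_k$ be admissible with $v_k\ne0$. Then $\alpha_k$ and, in Algorithm 3.1, $\beta_k$ exist and are unique. Moreover,*

$$\|y_k-\tau v_k\|<1\quad(0<\tau<\alpha_k),\qquad|v_k|\le\omega(\gamma_k). \tag{4.1.1}$$

*The vector $y_{k+1}$ is admissible and $t_{k+1}>t_k$. In Algorithm 3.1, $(y_{k+1}^*\mid s)>0$.*

*Proof.* Since $(y_k-\tau v_k\mid s)=t_k|s|^2>0$, the convex function $\varphi(\tau)=\|y_k-\tau v_k\|$ never vanishes, and so is differentiable. We have $\varphi(0)=1$, $\varphi'(0)=-(y_k^*\mid v_k)=-|v_k|^2<0$, and $\varphi(\tau)\to\infty$ as $\tau\to\infty$. Hence $\varphi=1$ at exactly one point $\alpha_k>0$, and $\varphi<1$ on $(0,\alpha_k)$.

By Rolle's theorem, some point $p$ of the chord has $(p^*\mid v_k)=0$. Then

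$$|v_k|^2=(y_k^*-p^*\mid v_k)\le\omega(\gamma_k)|v_k|,$$

which completes the proof of (4.1.1).

As $\|z_k\|<1$, the ray from $z_k$ in the direction $s$ meets the unit sphere exactly once. In Algorithm 3.1 we get $t_{k+1}=t_k+\beta_k$, and in Algorithm 3.2 we get $t_{k+1}=t_k/\|z_k\|$. In the first case (1.2) gives

$$1=(y_{k+1}^*\mid z_k)+\beta_k(y_{k+1}^*\mid s)<1+\beta_k(y_{k+1}^*\mid s).$$

Q.E.D.

**4.2. LEMMA.** *Let the norm be smooth, let $0<\lambda_k\le\bar\lambda<1$, and put $\kappa=1-\bar\lambda$. In Algorithm 3.1, $(Fy_k)_{k\ge2}$ is a $\kappa$-sequence. In Algorithm 3.2, $(\eta_k)_{k\ge1}$ is a $\kappa$-sequence. In both cases the steps lie in $K^\perp$.*

*Proof.* Observe that $(1+\kappa)\lambda_j\le(2-\bar\lambda)\bar\lambda\le1$.

In Algorithm 3.1 the steps of $w_k=Fy_k$ are $u_k=-\lambda_k\alpha_kv_k$. A point of $I_j$ therefore has the form $Fp$, where $p=y_j-\tau v_j$ and $0\le\tau\le\alpha_j$. Thus $\|p\|\le1$ and $p=Fp+t_js$. For $2\le k\le j$, (1.2) and Lemma 4.1 give

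$$0\ge(y_k^*\mid p-y_k)=(v_k\mid Fp-w_k)+(t_j-t_k)(y_k^*\mid s)\ge(v_k\mid Fp-w_k).$$

So $Fp\in H_k$.

In Algorithm 3.2 we have $\eta_{k+1}=z_k/t_k$, so the steps are $u_k=-\lambda_k\alpha_kv_k/t_k$. A point $p$ of $I_j$ is a residual, and by (4.1.1) it satisfies $\|p\|\le1/t_j$. For $k\le j$ we have $p-\eta_k\in K^\perp$, and

$$(v_k\mid p-\eta_k)=(y_k^*\mid p-\eta_k)\le\|p\|-\|\eta_k\|\le0.$$

So $p\in H_k$. Q.E.D.

We come to the main result. If an algorithm stops, its last iterate is regarded as its limit.

**4.3. THEOREM.** *Let $\|\cdot\|$ be any smooth norm on $\mathbb R^m$, and let $A$ have rank $r$. Run Algorithm 3.1 or Algorithm 3.2 from any admissible $y_1$, with $0<\lambda_k\le\bar\lambda<1$. Put $c=c(r,1-\bar\lambda)$, as in (2.2.1).*

(a) *The sequences $(\eta_k)$, $(y_k)$ and $(x_k)$ converge, and*

$$\sum_k|\eta_{k+1}-\eta_k|\le3cR. \tag{4.3.1}$$

(b) *If $v_N=0$, then $\|\eta_N\|=\rho$. Otherwise*

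$$\|\eta_N\|-\rho\le2R\;\omega\!\left(\frac{3cR}{\rho\,(\lambda_1+\dots+\lambda_N)}\right). \tag{4.3.2}$$

(c) *If the algorithm stops, or if $\sum\lambda_k=\infty$, then $\lim x_k$ solves $(P)$ and $\lim y_k$ solves $(P^*)$.*

*Proof.* By Lemma 4.1, $t_1\le t_k\le1/\rho$. Hence $|\eta_k|\le R$ and $|Fy_k|\le|y_k|\le t_1R$. Along with (4.3.1) we prove

$$\sum_k\lambda_k\gamma_k\le3cR/\rho. \tag{4.3.3}$$

For Algorithm 3.2, Lemma 4.2 and Theorem 2.2 with $V=K^\perp$ give $\sum|\eta_{k+1}-\eta_k|\le2cR$. Since $\lambda_k\gamma_k=t_k|\eta_{k+1}-\eta_k|$, both estimates follow.

For Algorithm 3.1 put $w_k=Fy_k$. The same two results apply from $k=2$ on, and the first step has length at most $2t_1R$. So

$$\sum_k\lambda_k\gamma_k=\sum_k|w_{k+1}-w_k|\le2(c+1)t_1R.$$

This gives (4.3.3), since $c\ge3$. From $\eta_k=s+w_k/t_k$ we obtain

$$|\eta_{k+1}-\eta_k|\le\frac{|w_{k+1}-w_k|}{t_1}+t_1R\Bigl(\frac1{t_k}-\frac1{t_{k+1}}\Bigr).$$

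The right side sums to at most $2(c+1)R+R\le3cR$.

Thus $(\eta_k)$ converges in both cases. Its limit is a residual, and so is not zero. Hence $y_k=\eta_k/\|\eta_k\|$ converges. So does $x_k$, which is a fixed linear function of $b-\eta_k$. This proves (a).

Let $\bar\eta$ be any optimal residual. Then $|\bar\eta|\le R$ and $\eta_k-\bar\eta\in K^\perp$, so by (1.2)

$$\|\eta_k\|-\rho\le(y_k^*\mid\eta_k-\bar\eta)=(v_k\mid\eta_k-\bar\eta)\le2R|v_k|. \tag{4.3.4}$$

This settles the case $v_N=0$. Otherwise (4.3.3) provides a $k\le N$ with

$$\gamma_k\le\frac{3cR}{\rho\,(\lambda_1+\dots+\lambda_N)}.$$

Since $\|\eta_N\|\le\|\eta_k\|$, (4.3.2) follows from (4.3.4) and (4.1.1).

Under the hypothesis of (c), part (b) shows that $\|\lim\eta_k\|=\rho$, which is the assertion. Q.E.D.

Theorem 4.3 contains the convergence theorems of [12]. It also shows that $\alpha_k$ need not be found exactly. If one computes any number between $\alpha_k/2$ and $\alpha_k$ and advances by half of it, then $\frac14\le\lambda_k\le\frac12$.

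The same argument applies to convex functions in general.

**4.4. COROLLARY.** *Let $f$ be a differentiable convex function on $\mathbb R^n$ such that $\{f\le f(w_1)\}$ has finite diameter $D$, and let $0<\lambda<1$. As long as $\nabla f(w_k)\ne0$, take any $\tau_k>0$ with $f(w_k-\tau_k\nabla f(w_k))\le f(w_k)$, and put*

$$w_{k+1}=w_k-\lambda\tau_k\nabla f(w_k).$$

*Then $\sum|w_{k+1}-w_k|\le c(n,1-\lambda)D$. If, for each $k$, the function $\tau\mapsto f(w_k-\tau\nabla f(w_k))$ attains its minimum at some point of $(0,\tau_k]$, then $\lim w_k$ minimizes $f$.*

*Proof.* Take $\kappa=1-\lambda$. By convexity, for $k\le j$,

$$I_j\subset\{f\le f(w_j)\}\subset\{f\le f(w_k)\}\subset H_k.$$

So Theorem 2.2 gives the length bound, and $w=\lim w_k$ exists.

For the last assertion we may assume the sequence is infinite. There are points $p_k$ with $|p_k-w_k|\le|w_{k+1}-w_k|/\lambda$ and $(\nabla f(p_k)\mid\nabla f(w_k))=0$. The gradient of a differentiable convex function is continuous, so in the limit $|\nabla f(w)|^2=0$. Q.E.D.

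The corollary covers the midpoint variant in [1] without strong convexity. It also covers exact line search damped by $\lambda$, and by [3] it is false for $\lambda=1$.

We end with two examples. The first shows how far the chord step can be from the step rules mentioned in the Introduction.

**4.5. EXAMPLE.** Let $N>3$ and $\eta(x)=(1+x,\,1-Nx)$ for $x\in\mathbb R$. Consider first $f(x)=\|\eta(x)\|_\infty$, whose only minimizer is $0$. For $x_1=-1/N^2$, the set $\{f\le f(x_1)\}$ is $[-1/N^2,\,1/N]$. Its midpoint is $x_2=(N-1)/(2N^2)$, and

$$\frac{|x_2|}{|x_1|}=\frac{N-1}2,\qquad\frac{f(x_1)-f(x_2)}{|f'(x_1)|\,|x_2-x_1|}=\frac1N.$$

Now use the $l^p$-norm and the same $x_1$. Algorithm 3.2 with $\lambda_1=\frac12$ moves to the midpoint of the corresponding level interval. As $p\to\infty$, the minimizer, this midpoint and the derivative at $x_1$ tend to the values just found. So a single step can multiply the distance to the solution by an arbitrarily large factor. It can also achieve an arbitrarily small fraction of the decrease predicted by the gradient.

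**4.6. EXAMPLE.** None of the hypotheses of Theorem 4.3 can simply be omitted. Take the Euclidean norm and Algorithm 3.2, with $Fy_1\ne0$. Then $\alpha_k=2$, the optimal residual is $s$, and

$$\eta_{k+1}-s=(1-2\lambda_k)(\eta_k-s).$$

- If $\lambda_k=2^{-k-1}$, the residuals converge to a point other than $s$. So (c) needs $\sum\lambda_k=\infty$.
- If $\lambda_k=1-2^{-k-1}$, the residuals do not converge.
- If $\lambda_k=1-1/(4k)$, they converge to $s$, but $\eta_k-s$ alternates in sign and has size of order $k^{-1/2}$. The length is infinite.

As for smoothness, take the $l^\infty$-norm on $\mathbb R^3$, with $K$ spanned by $b=s=(1,1,1)$. The admissible vector $y_1=(1,1,0)$ does not solve $(P^*)$. One of its dual vectors is $(1,0,0)$, which gives $v_1=\frac13(2,-1,-1)$. Then $\|y_1-\tau v_1\|\ge1+\tau/3$ for all $\tau>0$, and Step 3 cannot be carried out.

## References

1. R. Behling, R. Corrêa Aquines, E. Ferreira Zanatta, and V. Guigues, The method of ellipcenters for strongly convex minimization, arXiv:2605.12820 (2026).
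2. A. Böhm and A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201 (2020).
3. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999 (2020).
4. R. Burachik, L. M. Graña Drummond, A. N. Iusem, and B. F. Svaiter, Full convergence of the steepest descent method with inexact line searches, *Optimization* **32** (1995), 137–146.
5. A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* **25** (2015), 1211–1239.
6. A. Daniilidis, R. Deville, and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.* **182** (2019), 81–109.
7. A. Daniilidis, O. Ley, and S. Sabourau, Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions, *J. Math. Pures Appl.* **94** (2010), 183–199. (The origin of the term "self-contracted.")
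8. C. Gupta, S. Balakrishnan, and A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089 (2019).
9. K. C. Kiwiel and K. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, *J. Optim. Theory Appl.* **89** (1996), 221–226.
10. P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* **38** (1991), 211–227.
11. R. W. Owens and V. P. Sreedharan, Least squares methods to minimize errors in a smooth, strictly convex norm on $\mathbb R^m$, *J. Approx. Theory* **73** (1993), 180–198.
12. V. P. Sreedharan, Least-squares algorithms for finding solutions of overdetermined systems of linear equations which minimize error in a smooth strictly convex norm, *J. Approx. Theory* **8** (1973), 46–61.
13. E. Stepanov and Y. Teplitskaya, Self-contracted curves have finite length, *J. London Math. Soc.* **96** (2017), 455–481.
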